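\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\CMS}{\Sigma_{\rm CMS}}
\newcommand{\CoMS}{\Sigma_{\rm CoMS}}
\newcommand{\CR}{\Sigma_{\rm CR}}
\newcommand{\hd}{h_{\rm d}}
\newcommand{\hi}{h_{\rm i}}
\newcommand{\hc}{h_{\rm c}}

\begin{document}

\title{Symmetric Gaussian Cognitive Interference Channels:\\
The Sum-Capacity Cost of a Single Cognitive User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much sum-capacity a $K$-user Gaussian interference channel, $K\ge3$, loses when cumulative message sharing is replaced by a single cognitive transmitter that knows every message. The model is the symmetric one of Maamari, Tuninetti and Devroye: the first $K-1$ users have direct gain $\hd$ and cross gain $\hi$, and hear the last transmitter through $\hc$. For $(K-1)|\hi|^2\le|\hc|^2\le|\hd|^2$, those authors bounded the loss by gaps of order $K$ or $\sqrt K$, depending on the direct link of the last user.

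Assuming only the first of the two inequalities, we bound the total loss by $\log(K-1)/(1+|\hd-\hi|^2)+6.7$ nats. A new converse shows that the logarithmic term is necessary, so that the worst-case loss in either regime is $(1+o(1))\log K$.

We then drop all conditions on the gains of the symmetric model. For an explicit function $\eta\ge1$ of $K$ and the gains, the loss lies between $\frac{K-3}{2}\log\eta-5K$ and $(K-2)\log\eta+5\log K+6$, and neither coefficient of $\log\eta$ can be improved. For $K\ge4$, the loss per user is therefore bounded if and only if $\eta$ is bounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A transmitter that knows the messages of other users can relay them, cancel them over the air, or precode against them. Each message must first be delivered to that transmitter, so it is natural to ask how little sharing is enough. We compare three arrangements for a network of $K$ transmitter--receiver pairs.

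\begin{enumerate}
\item Under {\it cumulative message sharing} (CMS), transmitter $j$ knows messages $1$ through $j$.
\item Under {\it cognitive-only message sharing} (CoMS), transmitter $K$ knows all messages and each other transmitter knows only its own.
\item In the {\it interference channel with a cognitive relay} (IFC+CR), the knowledge is as under CoMS, but transmitter $K$ has no message of its own.
\end{enumerate}

\subsection{Motivation for Tracking the Number of Users}

CMS needs $K(K-1)/2$ message transfers, while CoMS needs $K-1$. The saving matters most in large networks. Maamari, Tuninetti and Devroye~\cite[Theorem~7]{MTD15} showed that, in one regime of the symmetric Gaussian channel, the resulting loss in sum-capacity is bounded independently of the gains. Their bounds grow polynomially in $K$. This leaves open whether the growth is real, and what happens outside their regime. A degrees-of-freedom analysis cannot settle these questions, since it discards every term that depends only on $K$.

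\subsection{Contributions}

All results concern the sum-capacity of the symmetric Gaussian model of~\cite{MTD15} with $K\ge3$ users, at finite signal-to-noise ratio. Let $\Delta$ be the loss of CoMS relative to CMS, in nats.

\begin{enumerate}
\item If $(K-1)|\hi|^2\le|\hc|^2$, then $\Delta\le\log(K-1)/(1+|\hd-\hi|^2)+6.7$ (Theorem~\ref{thm:log}). If moreover the direct link of user $K$ is no stronger than $\hc$, a cognitive relay suffices and $6.7$ becomes $4.8$. The regime contains that of~\cite{MTD15}, and each gap is smaller than its counterpart there for every $K$.

\item The logarithmic term, including its coefficient, is unavoidable even inside the regime of~\cite{MTD15} (Theorem~\ref{thm:sharp}). This statement concerns the true capacities and holds for all coding schemes.

\item For all gains of the model, $\frac{K-3}{2}\log\eta-5K\le\Delta\le(K-2)\log\eta+5\log K+6$, with $\eta$ defined in~\eqref{eq:eta} (Theorem~\ref{thm:all}). For $K\ge4$ this gives a necessary and sufficient condition for a bounded loss per user.
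\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:survey} reviews earlier work. Outer and inner bounds are derived in Sections~\ref{sec:outer} and~\ref{sec:inner}, and are compared in Section~\ref{sec:main}. Section~\ref{sec:conc} lists what remains open. Two proofs are deferred to the appendices.

\section{Channel Models}
\label{sec:model}

\subsection{Notation}

Logarithms are natural and $\log^+x=\max\{0,\log x\}$. We write $[i:j]=\{i,\dots,j\}$ and $X_{[i:j]}=(X_i,\dots,X_j)$. The symbol $\mathcal N$ denotes a circularly symmetric complex Gaussian law. The {\it power} of a random vector $T\in\mathbb C^n$ is $\|T\|^2=\frac1n\sum_i\mathbb E|T_i|^2$. We repeatedly use the maximum entropy bound
\begin{align}
h(Y|U)\le n\log\big(\pi e\,\|Y-\varphi(U)\|^2\big)\quad\text{for every function }\varphi .
\label{eq:maxent}
\end{align}

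For $Z\sim\mathcal N(0,\mathbf I)$ independent of $T$, let
\[
f_T(s)=\tfrac1nI(T;\sqrt s\,T+Z),\qquad m_T(s)=\big\|T-\mathbb E[T|\sqrt s\,T+Z]\big\|^2 .
\]
By~\cite{GSV}, $f_T'=m_T$. The function $m_T$ is nonincreasing, and linear estimation gives $m_T(s)\le\|T\|^2/(1+s\|T\|^2)$. Hence, for $0<s\le s'$,
\begin{align}
f_T(s')-f_T(s)\le\log\frac{1+s'\|T\|^2}{1+s\|T\|^2}\le\log\frac{s'}{s}.
\label{eq:snr}
\end{align}

\subsection{The Symmetric Gaussian Channel}

Let $K\ge3$ and $L=K-1$. Users $1,\dots,L$ are called {\it primary}. They have a common direct gain $\hd\ge0$ and a common cross gain $\hi\in\mathbb C$, and their receivers hear transmitter $K$ through $\hc\in\mathbb C$. The gains $h_{Kj}$ into receiver $K$ are arbitrary. Put
\[
a=\hd-\hi,\qquad b=\hi,\qquad c=\hc,\qquad d=\hd,\qquad g=h_{KK}.
\]
The outputs are then
\begin{subequations}
\begin{align}
Y_j&=aX_j+V+Z_j,\quad j\in[1:L],\qquad V=bS+cX_K,\qquad S=\sum_{k=1}^LX_k,\\
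Y_K&=gX_K+\sum_{k=1}^Lh_{Kk}X_k+Z_K .
\end{align}
\end{subequations}
Each $Z_j$ is $\mathcal N(0,1)$, independent over time and of the inputs. Each input has power at most one, averaged over time and messages. We abbreviate
\begin{gather*}
A=|a|^2,\quad B=|b|^2,\quad C=|c|^2,\quad D=d^2,\quad G=|g|^2,\\
P=1+A,\qquad F=\max\{1,C\},\qquad \Gamma=\log(1+G/F).
\end{gather*}

\subsection{Message Knowledge and Performance Metrics}

The messages $W_1,\dots,W_K$ are independent and uniform. Receiver $j$ must decode $W_j$, of rate $R_j$, with vanishing average error probability. Under CMS the codeword $X_j$ is a function of $W_{[1:j]}$. Under CoMS it is a function of $W_j$ for $j\le L$, and of $W_{[1:K]}$ for $j=K$. The IFC+CR is CoMS without the message $W_K$. The three sum-capacities satisfy $\CR\le\CoMS\le\CMS$, and we study
\[
\Delta=\CMS-\CoMS,\qquad \Delta_{\rm CR}=\CMS-\CR .
\]

Our bounds involve the ratios
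\[
\eta_0=\max\Big\{1,\frac BF\Big\},\qquad \eta_1=\frac{1+LB}{1+C},\qquad \eta_2=\frac PF,\qquad \eta_3=\frac{P^2}{B},
\]
with $\eta_3=\infty$ if $B=0$, through the two quantities
\begin{align}
\eta=\max\big\{1,\min\{\eta_1,\eta_2,\eta_3\}\big\},\qquad \xi=\min\{\eta_0,\eta_2,\eta_3\}.
\label{eq:eta}
\end{align}
Since $L\ge2$, we have $B/F\le\eta_1\le1+LB/F$. Therefore
\begin{align}
\eta_0\le\max\{1,\eta_1\}\le K\eta_0,\qquad\text{and in particular}\qquad \xi\le\eta .
\label{eq:compare}
\end{align}
Since $\max\{B,F\}=F\eta_0$, expanding the product below gives
\begin{align}
\max\{P,B,F\}\cdot\max\{1,P/\eta_0\}=\max\{B,\,PF,\,P^2/\eta_0\}=P^2/\xi .
\label{eq:identity}
\end{align}

\section{Survey}
\label{sec:survey}

\subsection{Two and Three Users}

The two-user cognitive channel originates in~\cite{DMT}, and its Gaussian capacity region is known to within one bit~\cite{RTD}. The CMS and CoMS structures for three users are studied in~\cite{Nag}. For the IFC+CR with two primary users, outer bounds appear in~\cite{RTDG}, and constant-gap results for much of the symmetric case in~\cite{Dytso}. The schemes of~\cite{Dytso} neutralize interference over the air and let a strong relay send a layer that both receivers decode. We use both ideas.

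\subsection{The $K$-user Cognitive Interference Channel}

For CMS, \cite{MTD13} gives a general outer bound and approaches it to within $O(K\log K)$ on the fully symmetric Gaussian channel. It also shows that CoMS loses nothing on the fully symmetric linear deterministic channel.

The closest result to ours is~\cite[Theorem~7]{MTD15}. It assumes $LB\le C\le D$ and states that\footnote{The two cases are printed in~\cite{MTD15} as a comparison of $|h_{KK}|$ with $|\hc|^2$. We read $|h_{KK}|^2$, as in Theorem~5 of that paper.}
\begin{subequations}
\label{eq:old}
\begin{align}
\Delta_{\rm CR}&\le\omega_L+L\log2&&\text{if }G\le C,\label{eq:old1}\\
\Delta&\le\omega_L+L\log\frac{K^2-2}{L^2}+2(L-1)\log\frac{\sqrt L+1}{\sqrt L-1}&&\text{if }G>C,\label{eq:old2}
\end{align}
\end{subequations}
where $\omega_L=2\log\frac{2\sqrt L+L-1}{\sqrt L-1}$. These gaps grow like $K\log2$ and $4\sqrt K$, respectively. Table~\ref{tab} compares them with our results. Degrees of freedom with a cognitive relay and generic gains are studied in~\cite{CS,WS}.

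\begin{table}[t]
\centering
\caption{Sum-capacity loss of a single cognitive user in the symmetric Gaussian model.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Gains & Bound in~\cite[Theorem~7]{MTD15} & This paper\\ \hline
$LB\le C\le D$ & $O(K)$ or $O(\sqrt K)$ & worst case $(1+o(1))\log K$\\ \hline
$LB\le C$, $C>D$ & none & at most $\log K+6.7$\\ \hline
$\eta=1$, $LB>C$ & none & at most $5\log K+6$\\ \hline
$\eta>1$ & none & between $\frac{K-3}2\log\eta-5K$ and $(K-2)\log\eta+5\log K+6$\\ \hline
\end{tabular}
\end{table}

\subsection{Past Work on Interference Channels and Helpers}

Without cognition, the symmetric channel has known generalized degrees of freedom~\cite{JV} and a known approximate sum-capacity outside an outage set~\cite{OEN}. We borrow three techniques from the work on that channel: averaging a bound over subsets of users~\cite{JV}, applying the entropy power inequality to a sum of interferers~\cite[Lemma~5]{AV}, and decoding a sum of lattice codewords~\cite{SJVJ}.

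A helper that knows an additive state can use binning to make it removable at a receiver~\cite{KL,PZEK,DLKS}. Lemma~\ref{lem:common} applies this idea with the aggregate interference as the state.

\section{Novel Outer Bounds}
\label{sec:outer}

\subsection{Cumulative Message Sharing}

We start from~\cite[Theorem~2]{MTD13}, restated as~\cite[Theorem~1]{MTD15}. For every joint law of the noises with the given marginals, there are scalar inputs with $\|X_j\|\le1$ such that
\begin{align}
\CMS\le\sum_{j=1}^KI\big(Y_j;X_{[j:K]}\,\big|\,X_{[1:j-1]},Y_{[1:j-1]}\big).
\label{eq:known}
\end{align}
Let $v_j$ be the least mean-square error in estimating $Y_j$ from $(X_{[1:j-1]},Y_{[1:j-1]})$. If the noises are jointly Gaussian with nonsingular covariance $\mathbf N$, then~\eqref{eq:maxent} and the chain rule give
\begin{align}
\CMS\le\sum_{j=1}^K\log v_j-\log\det\mathbf N .
\label{eq:var}
\end{align}

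The first lemma evaluates this bound to within an absolute constant. It correlates the noises, following Sato~\cite{Sato}. It also charges the beamforming gain of user~1 against the rate that correlated inputs cost the other users.

\begin{lem}
\label{lem:fine}
Suppose that $LB\le C$, and put
\begin{align}
\rho=\frac1{1+LA},\qquad \nu=P\rho\le1,\qquad q=\frac{\nu}{\nu+C},\qquad M=\max\{P,C\}.
\label{eq:par}
\end{align}
Then
\[
\CMS\le\Sigma^*+\frac{\log L}{P}+4.1,\qquad\text{where}\quad \Sigma^*=(L-1)\log P+\log M+\log(1+Gq).
\]
\end{lem}

\begin{IEEEproof}
Assume first that $A>0$. Give $Z_1,\dots,Z_L$ pairwise correlation $\rho$, and let $Z_K$ be independent of them. With $\sigma=1-\rho$ and $A'=A+1/L$, we have
\[
1+(L-1)\rho=L\nu=P/A',\qquad A/\sigma=A',\qquad \det\mathbf N=\sigma^{L-1}L\nu .
\]
For $j\le L$, let $\hat X_j$ be the orthogonal projection of $X_j$ on the linear span of $X_{[1:j-1]}$. Put $\tau_j=\|\hat X_j\|^2$, $\tau=\sum_j\tau_j$ and $u=A\tau/P$. Since $\tau_1=0$, we have $1+\tau\le L$.

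{\it Receiver 1.} The variables $X_j-\hat X_j$ are orthogonal, so $\|S\|\le\sqrt L+\sum_j\sqrt{\tau_j}\le\sqrt L(1+\sqrt\tau)$. As $LB\le C$,
\[
\|Y_1\|\le\sqrt P+\sqrt C(2+\sqrt\tau)\le\sqrt M(3+\sqrt\tau).
\]
Thus $v_1\le10M(1+\tau)$, and
\begin{align}
\frac{v_1}{L\nu}\le10M\,\frac{A+A\tau+(1+\tau)/L}{P}\le10M(1+u).
\label{eq:v1}
\end{align}

{\it Receivers $2$ to $L$.} Estimate $Y_j$ by $a\hat X_j+\frac1{j-1}\sum_{k<j}(Y_k-aX_k)$. The error is $a(X_j-\hat X_j)+Z_j-\frac1{j-1}\sum_{k<j}Z_k$. Hence
\begin{align}
\frac{v_j}{\sigma}\le A'(1-\tau_j)+1+\frac1{j-1}\le\Big(P+\frac1L+\frac1{j-1}\Big)\exp\Big(-\frac{A\tau_j}{2P}\Big).
\label{eq:vj}
\end{align}
The last step uses $1-x\le e^{-x}$ and $A'/(A'+2)\ge A/(2P)$.

{\it Receiver $K$.} The conditioning reveals $cX_K+\frac1L\sum_{k\le L}Z_k$, in which the noise has variance $\nu$. A linear estimate of $X_K$ from it has mean-square error at most $q$. So $v_K\le1+Gq$.

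Substitute these three bounds in~\eqref{eq:var}. Using $\log(P+x)\le\log P+x/P$ and $\sum_{k=1}^{L-1}1/k\le\log L+0.58$, we obtain
\[
\CMS\le\Sigma^*+\frac{\log L+1.58}{P}+\log10+\log(1+u)-\frac u2 .
\]
The claim follows because $\log(1+u)-u/2\le\log2-\frac12$ and $1.58+\log20-\frac12<4.1$.

If $A=0$, take $Z_1=\dots=Z_L$ in~\eqref{eq:known}. The terms $j=2,\dots,L$ vanish. The estimates above bound the first term by $\log(10ML)$ and the last by $\log(1+Gq)$, which again gives the claim.
\end{IEEEproof}

\begin{lem}
\label{lem:coarse}
For all gains, $\CMS\le L\log P-\log\xi+\Gamma+\log(6K^3)$.
\end{lem}

\begin{IEEEproof}
Use~\eqref{eq:var} with independent noises. The triangle inequality gives $v_1\le(L+2)^2\max\{P,B,F\}$. For $2\le j\le L$, the estimate $\frac1{j-1}\sum_{k<j}(Y_k-aX_k)$ gives
\[
v_j\le P+\frac1{j-1}\le P\frac j{j-1}.
\]
In particular $v_L\le2P$. If $B>F$, we can also use the fact that $Y_L-(d/b)Y_1$ equals $-(ac/b)X_K+Z_L-(d/b)Z_1$ plus a function of $X_{[1:L-1]}$. With $D\le2A+2B$, this gives
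\begin{align}
v_L\le1+\frac{D+AC}{B}\le3+\frac{3PF}{B}.
\label{eq:vL}
\end{align}
In either case $v_L\le6\max\{1,P/\eta_0\}$. Finally, estimating $X_K$ from $cX_K+Z_1$ gives $v_K\le1+G/(1+C)\le e^\Gamma$. Multiply these bounds, and use~\eqref{eq:identity} and $(L+2)^2(L-1)\le K^3$.
\end{IEEEproof}

\subsection{Cognitive-Only Message Sharing}

The next two bounds use the independence of the primary codewords, which fails under CMS. In their proofs, inputs and outputs are vectors in $\mathbb C^n$, where $n$ is the block length. The noises are independent, and we omit the Fano terms, which vanish as $n\to\infty$.

The first bound limits the total gain from coherent relaying. The gain comes from the part of $V$ that cannot be estimated from a noisy observation. That same part disturbs all $L$ primary receivers.

\begin{lem}
\label{lem:nogain}
If $b=g=0$ and $A>0$, then $\CoMS\le L\log P+2+2PC/A$.
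\end{lem}

\begin{IEEEproof}
Here $R_K=0$ and $V=cX_K$. Write $f=f_V$ and $m=m_V$, so that $m(0)\le C$. For $s\ge0$, give every receiver $U=\sqrt s\,V+Z_0$, where $Z_0$ is a fresh unit noise. As $X_j$ is a function of $W_j$,
\begin{align}
nR_j\le I(W_j;U,Y_j)=I(W_j;U,V+Z_j)+h(Y_j|U)-h(V+Z_j|U).
\label{eq:split}
\end{align}
We bound the three terms in turn.

In the first term, $Z_j$ may be replaced by $Z_1$. By independence of the messages, these terms sum to at most $I(V;U,V+Z_1)=nf(s+1)$.

For the second term, put $\tilde V=V-\mathbb E[V|U]$ and $\bar X_j=X_j-\mathbb EX_j$. Independence gives $\|\sum_j\bar X_j\|^2\le L$. By the Cauchy--Schwarz inequality,
\[
\frac1L\sum_{j=1}^L\|a\bar X_j+\tilde V+Z_j\|^2\le P+m(s)+2\sqrt{\frac{Am(s)}L}\le P+\Big(1+\frac A2\Big)m(s)+\frac2L .
\]
Let $\lambda=(1+A/2)/P<1$. By~\eqref{eq:maxent} and concavity of the logarithm,
\[
\frac1n\sum_jh(Y_j|U)\le L\log(\pi eP)+L\lambda m(s)+2 .
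\]

For the third term,
\[
\tfrac1nh(V+Z_j|U)-\log(\pi e)=f(s+1)-f(s)\ge m(s+1).
\]

Summing~\eqref{eq:split} over $j$ now gives, for every $s\ge0$,
\begin{align}
\sum_jR_j\le L\log P+2+f(s+1)+L\big(\lambda m(s)-m(s+1)\big).
\label{eq:stop}
\end{align}
Choose the least integer $s\ge0$ with $m(s+1)\ge\lambda m(s)$. The last term of~\eqref{eq:stop} is then nonpositive. Also $m(k)\le\lambda^kC$ for all integers $k\le s$, so
\[
f(s+1)\le\sum_{k=0}^sm(k)\le\frac C{1-\lambda}=\frac{2PC}A .
\]
If there is no such integer, these estimates on $m$ and $f$ hold for every $s$, and we let $s\to\infty$ in~\eqref{eq:stop}.
\end{IEEEproof}

The second bound covers the gains for which the interference cannot be removed. It is proved in Appendix~\ref{app:converse}.

\begin{lem}
\label{lem:converse}
If $\eta>1$, then $\CoMS\le L\log P-\frac L2\log\eta+\Gamma+\frac L2\log540$.
\end{lem}

\section{Achievable Schemes}
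\label{sec:inner}

\subsection{Cumulative Message Sharing}

We use dirty paper coding~\cite{Costa} in the order $1,\dots,K$, as in~\cite{MTD13}. Let $\mathbf h_j$ be the $j$th row of the channel matrix and $\mathbf e_j$ the $j$th unit vector. Choose beams $\mathbf u_j\in\mathbb C^K$ supported on $[j:K]$, with total power at most one on each antenna. Layer $j$ is precoded against the earlier layers, so it depends only on $W_{[1:j]}$. The scheme achieves
\begin{align}
R_j=\log\Big(1+\frac{|\mathbf h_j\mathbf u_j|^2}{1+\sum_{k>j}|\mathbf h_j\mathbf u_k|^2}\Big),\qquad j\in[1:K].
\label{eq:dpc}
\end{align}

\begin{lem}
\label{lem:cmsinner}
If $F\le P$, then $\CMS\ge L\log P-\log\xi+\Gamma-(K+1)\log4$.
\end{lem}

\begin{IEEEproof}
Let $p=1/\eta_0$. Take the following beams, each multiplied by $1/\sqrt2$:
\begin{itemize}
\item for user $1$, $\mathbf e_1$ if $D\ge B$, and $\mathbf e_2$ otherwise;
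\item for user $j$ with $2\le j<L$, $\mathbf e_j-\mathbf e_{j+1}$;
\item for user $L$, $\sqrt p\,(\mathbf e_L-(b/c)\mathbf e_K)$ if $C\ge1$, and $\sqrt p\,\mathbf e_L$ otherwise;
\item for user $K$, $\mathbf e_K/\sqrt F$.
\end{itemize}
Since $pB\le F$, each antenna carries at most two beams, each of power at most $1/2$. Only beams $L$ and $K$ reach earlier receivers, each with power at most $1/2$. So every denominator in~\eqref{eq:dpc} is at most $2$.

As $\max\{D,B\}\ge A/4$, we get $R_1\ge\log(\max\{P,B\}/16)$. For $2\le j<L$, we get $R_j\ge\log(P/4)$. If $C\ge1$, then $R_L\ge\log(1+pA/4)$. If $C<1$, then $R_L\ge\log(1+pD/4)$ and $pA\le2pD+2$. In both cases $R_L\ge\log(\max\{1,pP\}/8)$. Finally $R_K\ge\Gamma-\log2$. Add these rates and use~\eqref{eq:identity}.
\end{IEEEproof}

\subsection{Cognitive-Only Message Sharing}

We first record a standard random coding bound in the form that we need.

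\begin{lem}
\label{lem:coding}
Fix $n$. Let $T_1,\dots,T_L$ be independent, let $X_j\in\mathbb C^n$ be a function of $T_j$, and let $(U,X_0)$ be jointly distributed with them. Let $X_K=X_0+\sqrt q\,T_K$, where $T_K\sim\mathcal N(0,\mathbf I)$ is independent of all these variables, and suppose that the power constraints hold. Suppose also that $U$ is constant, in which case $R_0:=0$, or that
\[
R_0:=\frac1n\Big(\min_{j\le L}I(U;Y_j)-I(U;T_{[1:L]})\Big)>0 .
\]
Then
\[
\CoMS\ge R_0+\frac1n\sum_{j=1}^LI(T_j;Y_j,U)+\log(1+Gq).
\]
If $q=0$, the same bound holds for $\CR$.
\end{lem}

\begin{IEEEproof}
Treat $n$ channel uses as one letter. Primary user $j$ has an independent random codebook drawn from the law of $T_j$. An additional part of $W_1$, of rate $R_0$, is sent only by transmitter $K$. It uses Gel'fand--Pinsker coding~\cite[Sections~7.6--7.7]{EK} with auxiliary variable $U$ and state $T_{[1:L]}$. The definition of $R_0$ allows a codebook whose bins have rate above $I(U;T_{[1:L]})$ and whose total rate is below every $I(U;Y_j)$. Each primary receiver thus recovers the $U$-codeword. It then decodes its own codeword from $(Y_j,U)$ by the packing lemma, since the codewords that were not sent are independent of this pair.

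Message $W_K$ is encoded last, with state $(T_{[1:L]},U,X_0)$. Assume $Gq>0$, and write $Y_K=T+\Xi+Z_K$, where $T=g\sqrt q\,T_K$ and $\Xi$ is a function of the state. Take the auxiliary variable $U'=T+\alpha\Xi$ with $\alpha=Gq/(1+Gq)$, as in~\cite{Costa}. Its Gel'fand--Pinsker rate per letter is
\[
h(T)-h(U'|Y_K)\ge h(T)-h(U'-\alpha Y_K)=n\log(1+Gq).
\]
\end{IEEEproof}

In the next scheme, transmitter $K$ moves the aggregate interference to a codeword that every primary receiver can decode. The rate does not depend on $b$.

\begin{lem}
\label{lem:common}
Let $p,q\in[0,1]$ satisfy $C(1-q)>1+pA+Cq$. Then
\[
\CoMS\ge\log\frac{C(1-q)}{1+pA+Cq}+L\log\Big(1+\frac{pA}{1+Cq}\Big)+\log(1+Gq).
\]
If $q=0$, the same bound holds for $\CR$.
\end{lem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:coding} with $n=1$, independent $X_j=T_j\sim\mathcal N(0,p)$ and $X_0\sim\mathcal N(0,1-q)$, and $U=bS+cX_0$. Then $Y_j-U=aX_j+c\sqrt q\,T_K+Z_j$, which gives the middle term. The first term follows from $R_0=\min_j\{h(U|T_{[1:L]})-h(U|Y_j)\}$ and $h(U|Y_j)\le h(Y_j-U)$.
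\end{IEEEproof}

Each of $\eta_1,\eta_2,\eta_3$ measures the cost of one way to remove the interference. These are, in order, neutralization, binning at the relay, and lattice decoding.

\begin{lem}
\label{lem:relay}
If $LB\le C$, then $\CR\ge L\log P$. For all gains,
\begin{align}
\CR&\ge L\log P-L\log^+\eta_1-\log4,\label{eq:r1}\\
\CR&\ge L\log P-\log\eta_i-(L-1)\log^+\eta_i,\qquad i=2,3.\label{eq:r23}
\end{align}
\end{lem}

\begin{IEEEproof}
If $LB\le C$, use independent $\mathcal N(0,1)$ primary inputs and choose $X_K$ so that $cX_K=-bS$. Then $V=0$, and each primary user obtains $\log P$. This also proves~\eqref{eq:r1} in this case.

Now let $Q=LB>C$, and put $u=(1+\sqrt{QC})/(1+C)\ge1$. Let $X_j=T_j/u$, with independent $T_j\sim\mathcal N(0,1)$. The relay sends $\sum_jT_j/\sqrt L$ with the phase that opposes $bS$. Then $V=\theta\sum_jT_j$, where $L|\theta|^2=(\sqrt Q/u-\sqrt C)^2$. Consequently
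\[
u^2(1+L|\theta|^2)=\frac{Q+\big((1+C)u-\sqrt{QC}\big)^2}{1+C}=\eta_1 .
\]
By the Cauchy--Schwarz inequality, $|a/u+\theta|^2+(L-1)|\theta|^2\ge(1-1/L)A/u^2$. Hence
\[
I(T_j;Y_j)=\log\frac{1+|a/u+\theta|^2+(L-1)|\theta|^2}{1+(L-1)|\theta|^2}\ge\log\frac{(1-1/L)P}{\eta_1}.
\]
Since $(1-1/L)^L\ge1/4$, this proves~\eqref{eq:r1}.

For $i=2$, the right side of~\eqref{eq:r23} equals $\log F+(L-1)\log\min\{P,F\}$. It is zero if $C\le1$. If $C>1$, use Lemma~\ref{lem:common} with $q=0$ and let $1+pA$ increase to $\min\{P,C\}$. The case $i=3$ is proved in Appendix~\ref{app:lattice}.
\end{IEEEproof}

Finally, any relay code can carry a message for user $K$ at little cost.

\begin{lem}
\label{lem:own}
For all gains, $\CoMS\ge\CR+\Gamma-\log K-2$.
\end{lem}

\begin{IEEEproof}
Take a reliable code of length $n$ for the IFC+CR, and put $q=1/(KF)$. Apply Lemma~\ref{lem:coding} with $T_j=W_j$, constant $U$, and all codewords scaled by $\sqrt{1-q}$; the scaled relay codeword is $X_0$. After rescaling, each primary receiver sees its original signal in Gaussian noise of variance
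\[
\kappa=\frac{1+Cq}{1-q}\le\frac{K+1}{K-1}=1+\frac2L .
\]
Realize this output $Y_j'$ as a degraded version of the original output $Y_j$, and let $T=aX_j+V$ be the original signal. By~\eqref{eq:snr},
\[
I(W_j;Y_j)-I(W_j;Y_j')\le I(T;Y_j|Y_j')=n\big(f_T(1)-f_T(1/\kappa)\big)\le n\log\kappa .
\]
The primary users therefore lose at most $L\log\kappa\le2$ in total, while user $K$ obtains $\log(1+Gq)\ge\Gamma-\log K$.
\end{IEEEproof}

\section{Novel Capacity Results for the Gaussian Channel}
\label{sec:main}

\subsection{A Logarithmic Gap}

We begin with the gains for which transmitter $K$ has enough power to cancel the aggregate interference.

\begin{thm}
\label{thm:log}
Consider the symmetric Gaussian channel with $K\ge3$ and $(K-1)|\hi|^2\le|\hc|^2$. Then
\[
\Delta\le\frac{\log(K-1)}{1+|\hd-\hi|^2}+6.7 .
\]
If in addition $|h_{KK}|\le|\hc|$, then
\[
\Delta_{\rm CR}\le\frac{\log(K-1)}{1+|\hd-\hi|^2}+4.8 .
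\]
\end{thm}

\begin{rem}
These gaps are smaller than those in~\eqref{eq:old} for every $K\ge3$. For $K=3$, the gaps in~\eqref{eq:old1} and~\eqref{eq:old2} exceed $5.8$ and $9.0$, while the corresponding gaps here are below $5.5$ and $7.4$. For $K\ge4$, the bound $\omega_L\ge2\log(4+2\sqrt2)$ shows that they exceed $3.84+L\log2$ and $3.84+4(L-1)/\sqrt L$. These in turn exceed $\log L+4.8$ and $\log L+6.7$.
\end{rem}

\begin{rem}
If also $|\hd-\hi|^2\ge\log K$, the whole network loses at most $7.7$ nats, whatever the number of users.
\end{rem}

\begin{IEEEproof}
We use the notation~\eqref{eq:par} and compare with Lemma~\ref{lem:fine}.

Suppose first that $G\le C$. Then $Gq\le\nu\le1$. Lemma~\ref{lem:relay} gives $\CR\ge(L-1)\log P+\log M$: use its first statement if $C\le P$, and~\eqref{eq:r23} with $i=2$ otherwise. So $\CR\ge\Sigma^*-\log2$, and the second claim follows from $4.1+\log2<4.8$.

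For the first claim it suffices to show that $\CoMS\ge\Sigma^*-2.6$. In both cases below, user $K$ obtains $\log(1+Gq)$, and the noise at each primary receiver rises by at most $\nu$. The total cost of that rise is
\begin{align}
L\log P-L\log\frac{P+\nu}{1+\nu}=L\log\Big(1+\frac{A\nu}{P+\nu}\Big)\le LA\rho=1-\rho .
\label{eq:cost}
\end{align}
We also use $Cq=\nu(1-q)$ and $P+2\nu=P(1+2\rho)$.

{\it Case 1: $C>P+2\nu$.} Apply Lemma~\ref{lem:common} with $p=1$. Its hypothesis holds, and its first term is at least
\[
\log\frac{C-\nu}{P+\nu}\ge\log\frac{C}{P+2\nu}=\log\frac MP-\log(1+2\rho).
\]
With~\eqref{eq:cost}, this gives $\CoMS\ge\Sigma^*-(1-\rho)-\log(1+2\rho)$.

{\it Case 2: $C\le P+2\nu$.} Now $\log M\le\log P+\log(1+2\rho)$. Apply Lemma~\ref{lem:coding} with constant $U$, independent $\mathcal N(0,1)$ primary inputs, and $X_0=-\sqrt{1-q}\,(b/c)S$. If $c=0$, then $b=0$ and we take $X_0=0$. The power constraint holds because $LB\le C$. We obtain
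\[
V=\theta S+c\sqrt q\,T_K,\qquad \theta=\big(1-\sqrt{1-q}\big)b,\qquad L|\theta|^2\le Cq^2=\nu q(1-q)\le\frac\nu4 .
\]
The interference at a primary receiver has power at most $Cq^2+Cq=\nu(1-q^2)\le\nu$. Since $A\nu\le P/L$, its desired signal has power
\[
|a+\theta|^2\ge A-2\sqrt A\,|\theta|\ge A-\sqrt{A\nu/L}\ge A-P/L .
\]
Each primary rate is therefore at least
\[
\log\frac{P+\nu-P/L}{1+\nu}\ge\log\frac{P+\nu}{1+\nu}+\log\Big(1-\frac1L\Big).
\]
With~\eqref{eq:cost}, this gives $\CoMS\ge\Sigma^*-(1-\rho)-\log(1+2\rho)-\log4$.

Finally, $1-\rho+\log(1+2\rho)\le\frac12+\log2$, and $\frac12+\log8<2.6$.
\end{IEEEproof}

\subsection{The Logarithm Is Necessary}

Under CMS, transmitter $K$ can reinforce every primary signal a little, and each primary transmitter can precode against the help given to earlier users. The gains form a harmonic series. Lemma~\ref{lem:nogain} shows that no CoMS scheme can collect them.

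\begin{thm}
\label{thm:sharp}
Let $K\ge3$, $\hi=h_{KK}=0$ and $\hc=\hd=\sqrt A>0$. Then
\[
\Delta\ge\frac{\log K}{1+A}-\log(1+A^{-2})-2A-4 .
\]
Let $\Delta^*(K)$ be the supremum of $\Delta$ over the symmetric channels with $(K-1)|\hi|^2\le|\hc|^2\le|\hd|^2$, or over those that satisfy only the first inequality. In either case,
\[
\log K-\log(1+\log^2K)-7\le\Delta^*(K)\le\log K+6.7 .
\]
\end{thm}

\begin{rem}
For fixed $A>0$, these channels have $\Delta=(\log K)/(1+A)+O(1)$ as $K\to\infty$. So the coefficient in Theorem~\ref{thm:log} is the best possible for every positive value of $|\hd-\hi|^2$.
\end{rem}

\begin{IEEEproof}
Since $C=A$, Lemma~\ref{lem:nogain} gives $\CoMS\le L\log P+2A+4$.

For CMS, put $j_0=A^{-2}$ and $w_j=1/(A(j+j_0))$. Use~\eqref{eq:dpc} with $\mathbf u_j=\mathbf e_j+w_j\mathbf e_K$ for $j\le L$, and $\mathbf u_K=0$. For all $j\ge0$ we have $\sum_{k>j}(k+j_0)^{-2}\le1/(j+j_0)$. So antenna $K$ uses power at most $1/(A^2j_0)=1$, and the interference at receiver $j$ has power $A\sum_{k>j}w_k^2\le w_j$. The desired signal has power $A(1+w_j)^2$. Hence
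\[
R_j\ge\log\Big(P+\frac1{j+j_0}\Big)\ge\log P+\frac1P\log\Big(1+\frac1{j+j_0}\Big),
\]
where the second step is concavity. The sum over $j$ telescopes, and
\[
\CMS\ge L\log P+\frac1P\log\frac{K+j_0}{1+j_0}\ge L\log P+\frac{\log K}P-\log(1+j_0).
\]
This proves the first claim. For the lower bound on $\Delta^*(K)$, take $A=1/\log K\le1$ and use $1/(1+A)\ge1-A$. The upper bound is Theorem~\ref{thm:log}.
\end{IEEEproof}

\subsection{Arbitrary Gains in the Symmetric Model}

\begin{thm}
\label{thm:all}
For every symmetric Gaussian channel with $K\ge3$,
\begin{align}
\frac{K-3}2\log\eta-5K\;\le\;\Delta\;\le\;(K-2)\log\eta+5\log K+6,
\label{eq:all}
\end{align}
where
\[
\eta=\max\left\{1,\ \min\left\{\frac{1+(K-1)|\hi|^2}{1+|\hc|^2},\ \frac{1+|\hd-\hi|^2}{\max\{1,|\hc|^2\}},\ \frac{(1+|\hd-\hi|^2)^2}{|\hi|^2}\right\}\right\}.
\]
If $|h_{KK}|\le|\hc|$, the upper bound also holds for $\Delta_{\rm CR}$. For no $K\ge3$ can either coefficient of $\log\eta$ be improved, even if the other terms are replaced by arbitrary functions of $K$.
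\end{thm}

\begin{rem}
On any family of symmetric channels with $K\ge4$, where $K$ may vary, $\Delta/K$ is bounded if and only if $\eta$ is bounded. The regime of~\cite[Theorem~7]{MTD15} lies inside $\{\eta_1\le1\}$. The regimes $\{\eta_2\le1\}$ and $\{\eta_3\le1\}$ also have a logarithmic total loss, and their definitions do not involve $K$. For $K=3$ the lower bound is vacuous.
\end{rem}

\begin{rem}
Let $\hc=\hi$, $B\ge1$ and $A\ge KB$. Then $K/2\le\eta\le K$, so $\Delta=\Theta(K\log K)$ as $K\to\infty$. This includes fully symmetric channels, whose linear deterministic counterpart has no loss at all~\cite{MTD13}. In that model a sum of many interferers occupies no more signal levels than one interferer does.
\end{rem}

\begin{IEEEproof}
{\it Upper bound.} We claim that
\begin{align}
\CR\ge L\log P-\log\xi-(L-1)\log\eta-\log(4K).
\label{eq:claim}
\end{align}
If $\min\{\eta_2,\eta_3\}\le1$, this minimum equals $\xi$, and~\eqref{eq:r23} gives $\CR\ge L\log P-\log\xi$. Otherwise $\eta=\min\{\max\{1,\eta_1\},\eta_2,\eta_3\}$. Then Lemma~\ref{lem:relay} gives $\CR\ge L\log(P/\eta)-\log4$, and~\eqref{eq:compare} gives $\eta\le K\xi$. This proves~\eqref{eq:claim}. By Lemma~\ref{lem:coarse},
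\[
\Delta_{\rm CR}\le\Gamma+(K-2)\log\eta+4\log K+\log24 .
\]
The bound on $\Delta$ follows from Lemma~\ref{lem:own}, since $2+\log24<6$. If $G\le C$, then $\Gamma\le\log2$, which gives the bound on $\Delta_{\rm CR}$.

{\it Lower bound.} There is nothing to prove if $\eta=1$. If $\eta>1$, then $F<P$. Lemmas~\ref{lem:converse} and~\ref{lem:cmsinner}, together with $\xi\le\eta$, give
\[
\Delta\ge\Big(\frac L2-1\Big)\log\eta-(K+1)\log4-\frac{K-1}2\log540\ge\frac{K-3}2\log\eta-5K .
\]

{\it The coefficients.} Fix $K$ and $0<\alpha<1$. Take $c=g=0$, $\hi>0$, $D=s$ and $B=s^\alpha$, and let $s\to\infty$. Both $\log\eta$ and $\log\xi$ equal $\alpha\log s+O(1)$. Lemmas~\ref{lem:coarse} and~\ref{lem:cmsinner} give $\CMS=(L-\alpha)\log s+O(1)$. Under CoMS the network is an $L$-user symmetric interference channel with real gains. By~\cite{JV}, $\limsup\CoMS/\log s$ equals $L(1-\alpha)$ for $\alpha\le1/2$, and $L(1-\alpha/2)$ for $2/3\le\alpha<1$. So $\liminf\Delta/\log\eta$ is $K-2$ for $\alpha=1/2$, and $(K-3)/2$ for $\alpha=3/4$.
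\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

In the symmetric Gaussian model with $(K-1)|\hi|^2\le|\hc|^2$, relying on a single cognitive user costs $(1+o(1))\log K$ nats of sum-capacity in the worst case. For general gains of that model and $K\ge4$, the cost per user is bounded exactly when $\eta$ is bounded.

Several questions remain. Because of the term $5K$ in~\eqref{eq:all}, the transition from logarithmic to linear loss is located only up to an absolute constant factor in $\eta$. The bounds on $\Delta^*(K)$ differ by a term of order $\log\log K$. We have not treated asymmetric gains or the full capacity region.

\appendices

\section{Proof of Lemma~\ref{lem:converse}}
\label{app:converse}

Since $\eta>1$, we have $B>0$, $F<P$ and $\eta=\min\{\eta_1,\eta_2,\eta_3\}$. Define
\[
t=\tfrac1nI(W_K;Y_j|W_{[1:L]})=\tfrac1nh(cX_K+Z_j|W_{[1:L]})-\log(\pi e)\ge0,
\]
which is the same for every $j\le L$. Giving $(Y_1,W_{[1:L]})$ to receiver $K$ and estimating $X_K$ linearly from $cX_K+Z_1$, we get
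\[
R_K\le t+\tfrac1nI(W_K;Y_K|Y_1,W_{[1:L]})\le t+\log\Big(1+\frac G{1+C}\Big)\le t+\Gamma .
\]
As $L\ge2$, it is enough to prove that
\begin{align}
\frac2L\sum_{j=1}^LR_j+t\le\log\frac{540P^2}\eta .
\label{eq:goal}
\end{align}

{\it Case 1: $B>P$.} We adapt the two-user sum-rate bound of~\cite{RTDG}. Let $W'=W_{[3:L]}$. Then $nR_1\le I(W_1;Y_1|W')$ and $nR_2\le I(W_2;Y_1,Y_2|W_1,W')$. By the chain rule,
\[
n(R_1+R_2+t)\le I(W_1,W_2,W_K;Y_1|W')+I(W_2;Y_2|Y_1,W_1,W').
\]
Here $D\le4B$ and $\max\{1,C\}<B$. So the first term is at most $n\log(1+16B)\le n\log(17B)$. For the second term, subtract $(d/b)Y_1$ from $Y_2$ as in~\eqref{eq:vL}. This bounds it by $n\log(5+PF/B)$. Thus
\[
R_1+R_2+t\le\log\big(102\max\{B,PF\}\big)\le\log(102P^2/\eta).
\]
The same holds for every pair of primary users, and averaging over the pairs gives~\eqref{eq:goal}.

{\it Case 2: $B\le P$.} Let $k=\min\{L-1,\lfloor P/B\rfloor\}\ge1$ and $Q=kB$. Then $\frac12\min\{LB,P\}\le Q\le P$, so
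\begin{align}
1+\frac QF\ge\frac12\min\Big\{1+\frac{LB}F,\ \frac PF\Big\}\ge\frac\eta2 .
\label{eq:Q}
\end{align}
Fix $J\subseteq[1:L]$ with $|J|=k+1$, and let $W'$ be the primary messages outside $J$. For $j\in J$, take a fresh noise $\tilde Z_j\sim\mathcal N(0,F\mathbf I)$ and put
\[
\tilde Y_j=dX_j+b\sum_{i\in J\setminus\{j\}}X_i+\tilde Z_j,\qquad r_j=\tfrac1nI(X_j;\tilde Y_j).
\]
Giving $(\tilde Y_j,W')$ to receiver $j$ yields
\[
nR_j\le nr_j+h(Y_j|\tilde Y_j,W')-h(Y_j|\tilde Y_j,W_{[1:L]}).
\]
Up to a function of $W'$, the difference $Y_j-\tilde Y_j$ equals $cX_K+Z_j-\tilde Z_j$, which has power at most $3F$. Given $W_{[1:L]}$, the outputs $Y_j$ and $\tilde Y_j$ are independent, so the last entropy is $n\log(\pi e)+nt$. Hence
\begin{align}
R_j+t\le r_j+\log(3F).
\label{eq:reduce}
\end{align}

It remains to bound the $r_j$. The primary codewords are independent and $D\le4P$, so
\[
\tfrac1nh(\tilde Y_j)\le\log\big(\pi e(D+Q+F)\big)\le\log(6\pi eP).
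\]
Split $\tilde Z_j$ into $k$ independent parts of variance $F/k$, and attach one to each $bX_i$. Write $f_i=f_{X_i}$. The entropy power inequality in $\mathbb R^{2n}$ gives
\[
\exp\Big(\tfrac1nh(\tilde Y_j|X_j)\Big)\ge\frac{\pi eF}k\sum_{i\in J\setminus\{j\}}e^{f_i(Q/F)} .
\]
By convexity of the exponential,
\begin{align}
r_j\le\log\frac{6P}F-\frac1k\sum_{i\in J\setminus\{j\}}f_i(Q/F).
\label{eq:epi}
\end{align}
Revealing the interferers to receiver $j$ and using~\eqref{eq:snr}, we also have
\begin{align}
r_j\le f_j(D/F)\le f_j(4P/F)\le f_j(Q/F)+\log\frac{5P}{F+Q}.
\label{eq:own}
\end{align}
Add~\eqref{eq:epi} and~\eqref{eq:own}, and average over $j\in J$. The terms $f_i(Q/F)$ cancel. With~\eqref{eq:reduce} and~\eqref{eq:Q}, we obtain
\[
\frac2{|J|}\sum_{j\in J}R_j+2t\le\log\frac{270P^2}{1+Q/F}\le\log\frac{540P^2}\eta .
\]
Averaging over $J$ gives~\eqref{eq:goal}.

\section{Proof of~\eqref{eq:r23} for $i=3$}
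\label{app:lattice}

We must achieve the sum-rate
\[
\log\frac BP+(L-1)\log\min\Big\{P,\frac BP\Big\}.
\]
This is trivial if $B\le P$. If $A=0$, then $D=B$ and user~1 achieves it alone. So assume $B>P>1$. The relay stays silent. Choose
\[
\sigma_1^2\le\sigma_2^2<\sigma_0^2<1,\qquad \sigma_1^2>P/B,\qquad \sigma_2^2>1/P .
\]

By~\cite[Theorem~2]{NCL}, there are sequences of nested lattices $\Lambda_0\subseteq\Lambda_2\subseteq\Lambda_1$ in $\mathbb R^{2n}=\mathbb C^n$ with the following properties as $n\to\infty$.
\begin{itemize}
\item The second moment of $\Lambda_i$ per complex dimension tends to $\sigma_i^2$, and $\frac1n\log|\Lambda_i/\Lambda_0|\to\log(\sigma_0^2/\sigma_i^2)$.
\item Each lattice is Rogers-good: the ratio of its covering radius to its effective radius tends to one.
\item Each lattice is Poltyrev-good: white Gaussian noise of fixed variance below $\sigma_i^2$ leaves the Voronoi cell of $\Lambda_i$ with exponentially small probability.
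\end{itemize}
User~1 selects a point of $\Lambda_1/\Lambda_0$, and every other primary user selects a point of $\Lambda_2/\Lambda_0$. Each adds an independent uniform dither, known to all, and reduces modulo $\Lambda_0$. Thus $X_j$ is uniform on the Voronoi cell of $\Lambda_0$.

For large $n$ that cell lies in a ball of radius at most $\sqrt n$ whose volume is $e^{o(n)}$ times its own. So every codeword meets the power constraint. Moreover, as in~\cite{EZ}, the density of $X_j$ is at most $e^{o(n)}$ times a white Gaussian density of variance at most one. It follows that, for fixed $x,y\in\mathbb C$ with $|x|^2+|y|^2<\sigma_i^2$, the vector $xX_j+yZ_j$ lies in the Voronoi cell of $\Lambda_i$ with probability tending to one.

Receiver $j$ first forms $Y_j/b=S+(aX_j+Z_j)/b$. The sum $S$ lies in a known coset of $\Lambda_1$, and $P/B<\sigma_1^2$. So rounding to that coset recovers $S$ with high probability. The receiver subtracts $bS$ from $Y_j$ and forms
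\[
\frac{\bar a}P(aX_j+Z_j)=X_j-\frac1PX_j+\frac{\bar a}PZ_j .
\]
It knows the coset of $\Lambda_2$ that contains $X_j$. For $j\ge2$ this coset is given by the dither. For $j=1$ it is given by $S$ and the other users' dithers. Since $1/P^2+A/P^2=1/P<\sigma_2^2$, rounding to this coset recovers $X_j$ with high probability.

Some fixed choice of the dithers does at least as well as the average. The rates are $\log(\sigma_0^2/\sigma_1^2)$ for user~1 and $\log(\sigma_0^2/\sigma_2^2)$ for the others. Letting $\sigma_0^2\uparrow1$, $\sigma_1^2\downarrow P/B$ and $\sigma_2^2\downarrow\max\{1/P,P/B\}$ completes the proof.

\end{document}
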